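# Envy-Free Pricing with General Supply Constraints: A Local Logarithmic Ratio and a Matching Oracle Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract** A seller produces items subject to an independence system and prices them so that each of $n$ consumers receives a favorite bundle. For unit-demand consumers, Im, Lu and Wang used $\alpha$-approximation oracles for the supply constraints to approximate the optimal revenue within about $2\alpha\ln n$. They also obtained $O(\alpha k)$ when each consumer is interested in at most $k$ types of items, and $O(\alpha f)$ when each type interests at most $f$ consumers. We replace $n$ by a local parameter $\Delta\leqslant\min\{n,kf\}$, the largest number of copies in a feasible allocation that interest a single consumer. Our algorithms make one call to an $\alpha$-approximation oracle for the maximum weight independent set under one additional partition matroid. We prove the following. 1) There is a deterministic algorithm with ratio $\alpha\min\{H_n,(1+o(1))\ln\Delta\}$, where $H_n$ is the harmonic number. The bound in $\Delta$ extends to gross substitutes consumers, given an $\alpha$-approximation for welfare. 2) In particular, $O(\alpha\min\{k,f\})$ is replaced by $(1+o(1))\alpha\ln(kf)$ when both parameters are bounded. 3) For every fixed $\alpha\geqslant1$, no algorithm making polynomially many oracle queries improves the leading term $\alpha\ln n$ or $\alpha\ln\Delta$. The same holds for $\alpha\ln(kf)$ when $\min\{k,f\}\geqslant\log_2^{16}(kf)$. These lower bounds need no complexity assumption.

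**Keywords** envy-free pricing, approximation, matroid, gross substitutes, query complexity

## 1 Introduction

A seller who offers several products competes with herself. A cheap product brings in new customers, but it also limits what she can charge anyone who regards it as a substitute. Envy-free pricing [2] models this tension by requiring that every consumer receive a bundle of maximum utility at the posted prices. When products share materials or machines, the seller must also decide what to produce.

Im, Lu and Wang [1] combined the two decisions by describing the producible sets of items as an independence system, accessed through an $\alpha$-approximation oracle. For $n$ unit-demand consumers, the proof of their main theorem gives the ratio $2\alpha H_n$, where $H_n=\sum_{l=1}^n1/l$. They also obtained $2e\alpha k$ when each consumer is interested in at most $k$ types (bounded set size), and $e\alpha f$ when each type interests at most $f$ consumers (bounded frequency).

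The first bound grows with the whole market, although a low price affects only the consumers interested in that item. The other two bounds are local, but linear in their parameters. We show that the ratio can be both local and logarithmic, and we determine its leading term.

*Our Results.* The *congestion* $\Delta$ is the largest number of copies in a feasible allocation that are of interest to one consumer. For unit-demand consumers, $\Delta\leqslant\min\{n,kf\}$. Put
$$\Lambda(x)=\ln x+\ln\ln x+3\quad(x\geqslant3),$$
and $\Lambda(x)=\Lambda(3)$ for smaller $x$. Our main result is a deterministic $\alpha\min\{H_n,\Lambda(\Delta)\}$-approximation (Theorem 2). The bound $\alpha\Lambda(\Delta)$ holds for all gross substitutes consumers, given an $\alpha$-approximation for welfare.

When $k$ and $f$ are polynomially related, this improves the dependence on them exponentially. To our knowledge, the bound $O(\log(kf))$ is new even for unit-demand consumers with ordinary supply limits, where $\alpha=1$. For unit-demand consumers we also reduce $e\alpha f$ to $\alpha f$ (Theorem 3).

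In terms of $n$ alone we gain only a factor of two, and Theorem 4 shows that asymptotically no more is possible with polynomially many oracle queries. This remains true if the algorithm has unlimited computation and may add any matroid to a query. Table 1 collects the bounds.

**Table 1.** Approximation Ratios for Unit-Demand Consumers

| | General | Both $k$ and $f$ Bounded | Only $f$ Bounded |
|---|---|---|---|
| Upper bound [1] | $2\alpha H_n$ | $O(\alpha\min\{k,f\})$ | $e\alpha f$ |
| New upper bound | $\alpha\min\{H_n,\Lambda(\Delta)\}$ | $\alpha\Lambda(kf)$ | $\alpha f$ |
| New lower bound | $(1-o(1))\alpha\ln n$, $(1-o(1))\alpha\ln\Delta$ | $(1-o(1))\alpha\ln(kf)$ | – |

Note: The lower bounds concern fixed $\alpha$ and polynomially many queries. The one in $kf$ assumes $\min\{k,f\}\geqslant\log_2^{16}(kf)$.

Our algorithms use the weighted oracle with a partition matroid, as in [1, Theorem 7]. The general theorem of [1] needs only unit weights, and its bounded set size theorem needs no additional matroid. Section 3 explains why weights are necessary for any bound in terms of $\Delta$.

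The main algorithm builds on three known ideas. Equilibria with reserve prices come from Guruswami *et al.* [2]. Balcan, Blum and Mansour [4] expressed value as the area under a demand curve, and the factor $H_n$ follows readily from these two ideas. Briest and Krysta [3] used widely separated price classes to obtain an $O(\log k+\log f)$-approximation for single-minded consumers with unlimited supply, which is the closest precedent for our local bound. We compute a separate equilibrium at each of many price scales and show that they merge into one envy-free solution with little loss.

*Related Works.* With fixed supplies, Guruswami *et al.* [2] gave an $O(\log n)$-approximation for unit-demand consumers. Anshelevich and Sekar [5] obtained a ratio logarithmic in the total supply for gross substitutes. Elbassioni, Fouz and Swamy [6] obtained a ratio logarithmic in the largest supply of an item for subadditive consumers, but without envy-freeness. Cheung and Swamy [7] treated single-minded consumers. With unit demand and unit supply, the problem is polynomial for $k=2$ and NP-hard for $k=3$ [8].

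Following Briest [9], hardness factors of $\log^{1-\epsilon}n$ [10] and $k^{1-\epsilon}$ [11] were proved under complexity assumptions. Those results concern explicit instances, whereas ours concerns oracles. Hiding a good feasible set is a standard way to prove oracle lower bounds (see, e.g., [12]), and set systems of limited independence have been used in hardness proofs for covering problems [13]. To keep the set hidden from every matroid query, we combine an entropy bound with matroid intersection.

## 2 Preliminaries

### 2.1 Envy-Free Pricing

There are $n$ consumers and $m$ types of items. Consumer $i$ has a monotone valuation $v_i$ on subsets of $[m]$, with $v_i(\varnothing)=0$, given by value queries. Our algorithms assume that values have been scaled to integers. At nonnegative prices $\boldsymbol p$, the utility of a bundle $B$ is $u_i(B)=v_i(B)-\sum_{j\in B}p_j$. A bundle of maximum utility is *demanded*. The price $\infty$ stands for any sufficiently large number.

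**Definition 1** (Envy-Freeness). *A solution $(\boldsymbol p,\boldsymbol A)$, with $\boldsymbol A=\langle A_1,\ldots,A_n\rangle$ and $A_i\subseteq[m]$, is envy-free if each consumer $i$ demands $A_i$ at $\boldsymbol p$. Its revenue is $\sum_i\sum_{j\in A_i}p_j$, and its welfare is $\sum_iv_i(A_i)$.*

**Definition 2** (Gross Substitutes [14]). *A valuation is gross substitutes (GS) if, whenever $B$ is demanded at $\boldsymbol p$ and $\boldsymbol p'\geqslant\boldsymbol p$, some bundle demanded at $\boldsymbol p'$ contains $\{j\in B\mid p'_j=p_j\}$.*

Unit-demand valuations, $v_i(B)=\max_{j\in B}v_{ij}$, are GS, as are additive valuations. All valuations in this paper are GS. They are therefore submodular [15], and in particular subadditive.

Consumer $i$ is *interested* in the types in $S_i=\{j\mid v_i(\{j\})>0\}$. Other types add no value and yield no revenue, so we always take $A_i\subseteq S_i$.

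### 2.2 Supply Constraints

Let $M=[m]\times[n]$ consist of $n$ copies of each type. The producible sets form an *independence system* $\mathcal I$, that is, a nonempty family of subsets of $M$ closed under taking subsets. Copies are interchangeable, so membership in $\mathcal I$ depends only on the number of copies of each type. An allocation is *feasible* if the copies it uses form a set in $\mathcal I$.

Let OPT be the maximum revenue of a feasible envy-free solution, and let SW be the maximum welfare of a feasible allocation. No consumer pays more than her value, so $\mathrm{OPT}\leqslant\mathrm{SW}$.

**Definition 3** (Congestion). *The congestion $\Delta$ is the maximum of $\sum_{i'}|A_{i'}\cap S_i|$ over all consumers $i$ and feasible allocations $\boldsymbol A$.*

We write $N$ for the largest number of copies in a feasible allocation. Then $\Delta\leqslant N$. A unit-demand consumer is allocated at most one copy, so $N\leqslant n$ in that case.

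*Approximation Oracle.* A query consists of nonnegative weights on $M$ and a matroid $\mathcal I'$ on $M$. The answer is a set in $\mathcal I\cap\mathcal I'$ with at least $1/\alpha$ of the maximum weight.

For unit-demand consumers we make one query. Copy $(j,i)$ has weight $v_{ij}$, and $\mathcal I'$ allows one element from each group $[m]\times\{i\}$. This is a partition matroid, and hence also a transversal matroid. The answer is a feasible allocation of welfare at least $\mathrm{SW}/\alpha$. For other GS valuations we assume directly that such an allocation is available. In both cases we speak of an *$\alpha$-approximate welfare oracle*.

### 2.3 Walrasian Equilibria

Consider a set $Z$ of distinct goods, each available once and priced separately. A *Walrasian equilibrium* is an envy-free solution in which all unallocated goods have price zero. For $T\subseteq Z$, let $F(T)$ be the maximum welfare obtainable by distributing $T$.

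**Theorem 1** [14–17]. *If all valuations are GS, then $F$ is GS. A Walrasian equilibrium exists and can be computed in polynomial time from value queries. Its allocation maximizes welfare, and its prices form a Walrasian equilibrium with every welfare-maximizing allocation.*

We apply this to sets $Z\subseteq M$, valuing a set of copies by its set of types. This preserves the GS property. To see this, give each type the least price of its copies. A set $T$ of copies is demanded exactly when its set of types is demanded and costs the same as $T$, and then every copy in $T$ is a cheapest one. When prices rise, a copy in $T$ whose price is unchanged keeps the price of its type unchanged. So some demanded set of types contains all these types. The unchanged copies of $T$, together with one cheapest copy of each remaining type in that set, are demanded.

We also use the following result for unit-demand consumers.

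**Lemma 1** [1, Lemma 1]. *Suppose all copies in $Y\subseteq M$ are sold to a subset of the unit-demand consumers, in a solution that is envy-free for that subset. One can compute in polynomial time a solution that is envy-free for all consumers, sells only copies in $Y$, and has at least the same revenue.*

## 3 General Case

We first describe what one reserve price achieves. For $Z\subseteq M$ and $r>0$, let $s_Z(r)$ be the largest size of a set $T\subseteq Z$ maximizing $F(T)-r|T|$. The next lemma uses the dummy consumer construction of [2, 18].

**Lemma 2.** *Given $Z$ and a rational $r>0$, one can compute in polynomial time an envy-free solution that sells exactly $s_Z(r)$ copies, all from $Z$ and each at a price of at least $r$. Unsold types have price $\infty$.*

*Proof.* Add an additive dummy consumer who values each copy at $r$. In a welfare-maximizing allocation, the real consumers optimally share a maximizer $T$ of $F(T)-r|T|$. To find one with $|T|=s_Z(r)$, write $r=a/b$ and maximize welfare with the dummy's value lowered by $1/(b(|Z|+1))$. The original objective takes values in $\frac1b\mathbb Z$, so this only breaks ties in favor of larger $T$. By Theorem 1, we can compute equilibrium prices supporting this allocation when the dummy's value is $r$.

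Every copy in $T$ costs at least $r$, since otherwise the dummy would add it. Hence no real consumer holds two copies of a type, or a type outside her interest. Each copy in $T$ is also a cheapest copy of its type, since otherwise its holder would exchange it. Thus all sold copies of a type have the same price, which we assign to the type. Any bundle of sold types could have been bought at the same cost in the equilibrium. So the solution is envy-free when all other types have price $\infty$. □

**Lemma 3.** *Let $Y\subseteq M$.*

1) *For $Z\subseteq Y$ and $r>0$, we have $s_Z(r)\geqslant s_Y(r)-|Y\setminus Z|$.*

2) *One can compute in polynomial time numbers $\theta_1\geqslant\cdots\geqslant\theta_\nu>0$, with $\nu\leqslant|Y|$, such that $s_Y(r)=|\{l\mid\theta_l\geqslant r\}|$ for all $r>0$ and $\sum_l\theta_l=F(Y)$.*

*Proof.* 1) View $F$ as a GS valuation on $Y$. At the uniform price $r$, it demands a set $T$ of size $s_Y(r)$. Raise the prices of $Y\setminus Z$ to $\infty$. Some demanded set now contains $T\cap Z$, and this set maximizes $F(T')-r|T'|$ over $T'\subseteq Z$.

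2) The function $U(r)=\max_{T\subseteq Y}(F(T)-r|T|)$ is convex and piecewise linear, and it vanishes for large $r$. Its left derivative is $-s_Y(r)$. Hence $s_Y$ is a non-increasing, left-continuous, integer-valued step function, and it has the stated form. Moreover,
$$\sum_l\theta_l=\int_0^\infty s_Y(r)\,dr=U(0)=F(Y).$$
Each $\theta_l$ is a breakpoint of $U$, so it is a fraction with numerator at most $F(Y)$ and denominator at most $|Y|$. A binary search for each denominator, using Lemma 2, finds it. □

The algorithm sells in rounds, dividing the reserve price by a large factor $\rho$ after each round. Once a consumer is served, every remaining copy that interests her is withdrawn, so later prices cannot tempt her. Each sale withdraws at most $\Delta$ copies, and their loss is small at the lower prices of later rounds.

> **Procedure** Descend$(r)$
>
> Let $Y_1=Y$.
>
> **For** $t=1,2,\ldots$, while $Y_t\neq\varnothing$:
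>
> - Apply Lemma 2 to $Y_t$ and $r_t=r/\rho^{t-1}$, with all $n$ consumers.
> - Make these sales, and fix the prices of the types sold.
> - Obtain $Y_{t+1}$ from $Y_t$ by deleting every copy that interests a consumer served in this round.
>
> **Output**: all sales made, with price $\infty$ on the types never sold.

> **Algorithm** Alg-Local
>
> **Input**: the valuations and an $\alpha$-approximate welfare oracle.
>
> Let $Y$ be the copies used by the oracle's allocation. If $Y=\varnothing$, sell nothing.
>
> Let $D\geqslant3$ be the least integer such that at most $D$ copies in $Y$ interest any one consumer.
>
> Let $\rho=1+D\lceil\ln D\rceil$, and compute $\theta_1,\ldots,\theta_\nu$.
>
> **For** each $l$, run Descend$(\theta_l)$ and Descend$(\theta_l\rho^z)$, where $z$ is the least integer with $\theta_l\rho^z\geqslant\theta_1$.
>
> **Output**: the solution of largest revenue.

**Theorem 2.** *For GS consumers and an $\alpha$-approximate welfare oracle, Alg-Local computes in polynomial time a feasible envy-free solution with revenue at least*
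$$\frac{\mathrm{SW}}{\alpha\min\{H_N,\Lambda(\Delta)\}}.$$
*In particular, it is an $\alpha\min\{H_n,\Lambda(\Delta)\}$-approximation for unit-demand consumers.*

*Proof.* Consider one run of Descend. Every copy in $Y$ is worth at least 1 to some consumer. So once $r_t\leqslant1$, each round sells and deletes at least one copy. The number of rounds is therefore polynomial.

Let $J_t$ be the set of types sold in round $t$, and let $A_i^t$ be the bundle that consumer $i$ buys in that round. A sold type interests its buyer, so all its copies are then deleted. Thus the sets $J_t$ are disjoint and the prices are well defined. The sold copies form a subset of $Y\in\mathcal I$, so the allocation is feasible.

After consumer $i$ is served, nothing in $S_i$ remains. Hence at most one $A_i^t$ is nonempty. For any bundle $B$ of finite price, subadditivity and Lemma 2 give
$$u_i(B)\leqslant\sum_tu_i(B\cap J_t)\leqslant\sum_tu_i(A_i^t)=u_i(A_i).$$
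So the solution is envy-free.

We next bound the revenue $P$ of the run. Let $x_t=s_{Y_t}(r_t)$ be the number of copies sold in round $t$, with $Y_t=\varnothing$ and $x_t=0$ after termination. Then $P\geqslant\sum_tr_tx_t$. Round $t$ serves at most $x_t$ consumers, so it deletes at most $Dx_t$ copies. By Lemma 3,
$$s_Y(r_t)\leqslant x_t+D\sum_{t'<t}x_{t'}.$$
Multiply by $r_t$ and sum over $t$. Since $\sum_{t>t'}r_t=r_{t'}/(\rho-1)$, we obtain
$$\sum_{t\geqslant1}r_ts_Y(r_t)\leqslant\Big(1+\frac D{\rho-1}\Big)P.\tag{1}$$

It remains to find a good starting price. Define $G(r)=\sum_{z\in\mathbb Z}r\rho^zs_Y(r\rho^z)$. Then
$$\int_1^\rho G(r)\frac{dr}r=\int_0^\infty s_Y(r)\,dr=F(Y),$$
so $G(r)\geqslant F(Y)/\ln\rho$ for some $r$. Increase $r$, if necessary, until a point $r\rho^z$ first equals some $\theta_l$. No value $s_Y(r\rho^z)$ changes on the way. As $G$ is invariant under multiplying its argument by $\rho$, it follows that $G(\theta_l)\geqslant F(Y)/\ln\rho$.

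In the second run for this $l$, the left side of (1) equals $G(\theta_l)$, because $s_Y$ vanishes above $\theta_1$. Writing $\lambda=\lceil\ln D\rceil$, we conclude that the output revenue ALG satisfies
$$F(Y)\leqslant(1+1/\lambda)\ln\rho\cdot\mathrm{ALG}.$$
Since $D\geqslant3$, we have $\rho\leqslant D(\ln D+4/3)\leqslant eD\ln D$. Also $\ln\rho\leqslant\ln D+\ln(1+\lambda)\leqslant2\lambda$. Therefore
$$(1+1/\lambda)\ln\rho\leqslant\ln\rho+2\leqslant\Lambda(D)\leqslant\Lambda(\Delta).$$

Finally, the first round of Descend$(\theta_l)$ earns at least $l\theta_l$. Hence $F(Y)=\sum_l\theta_l\leqslant H_N\cdot\mathrm{ALG}$. Both bounds now follow from $F(Y)\geqslant\mathrm{SW}/\alpha$. □

*Remark.* An oracle limited to unit weights does not suffice for a bound in terms of $\Delta$. Let consumer $i$ want only type $i$, at value $1/i$, so that $\Delta=1$. Let one system allow all sets with at most one copy of each type, and let another allow only those of total value at most 1. Given a matroid, take a largest common independent set with the first system, of size $s$, and return its $\lceil s/2\rceil$ least valuable copies. Their total value is at most 1, so the answer is 2-approximate for both systems. An algorithm that sees only these answers and is always feasible earns at most 1, while the first system has $\mathrm{OPT}=H_n$.

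## 4 Bounded Set Size and Bounded Frequency

If at most $c$ copies of each type can be allocated, then $\Delta\leqslant kc$. This gives the following.

**Corollary 1.** *Suppose that the consumers are GS, that $|S_i|\leqslant k$ for all $i$, and that an $\alpha$-approximate welfare oracle is given. If each type interests at most $f$ consumers, Alg-Local is an $\alpha\Lambda(kf)$-approximation. If at most $c$ copies of each type can be produced, it is an $\alpha\Lambda(kc)$-approximation.*

When $f$ is smaller than $\ln k$, a coloring argument does better.

**Theorem 3.** *For unit-demand consumers with frequency at most $f$, one call to an $\alpha$-approximate welfare oracle yields a deterministic $\alpha f$-approximation.*

*Proof.* Let $Y$ be the copies returned by the oracle. Take a maximum weight matching between the consumers and $Y$ that uses only edges of positive value. For a matched consumer $i$, let $j(i)$ be her type and let $b_i=v_{i,j(i)}$. Then $\sum_ib_i\geqslant\mathrm{SW}/\alpha$.

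Draw an arc $i'\to i$ between matched consumers if $v_{i',j(i)}>b_i$. Every in-degree is at most $f-1$. There is no directed cycle, since passing copies around one would increase the weight of the matching. Greedy coloring in topological order therefore uses at most $f$ colors. Some color class $C$ has $\sum_{i\in C}b_i\geqslant\mathrm{SW}/(\alpha f)$.

For $i\in C$, price type $j(i)$ at $b_i$, and price all other types at $\infty$. These prices are consistent, because two consumers with the same type and different values are joined by an arc. Each consumer in $C$ has utility zero for her own type and at most zero for any other. The solution is thus envy-free for $C$, and Lemma 1 extends it to all consumers. □

## 5 Lower Bounds

In this section an algorithm knows the valuations, may be randomized, and has unlimited computation. It learns about $\mathcal I$ through membership queries and through the queries of Subsection 2.2, with arbitrary weights and matroids.

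**Theorem 4.** *Let $\alpha\geqslant1$, and let $h\geqslant128$, $0\leqslant\kappa\leqslant h$ and $\tau\geqslant2\alpha h^2$ be integers. There are unit-demand valuations and a family of independence systems, each with an $\alpha$-approximation oracle, such that*
$$\tau2^h\leqslant n\leqslant\tau h^92^h,\qquad\Delta\leqslant h^92^h,\qquad k\leqslant h^{16}2^\kappa,\qquad f\leqslant h^{16}2^{h-\kappa},$$
*and the following holds. For every algorithm making at most $Q$ queries, there is a system in the family on which it finds a feasible envy-free solution of revenue at least $\mathrm{OPT}/(\alpha(h\ln2-3))$ with probability at most $(Q+1)\exp(-\tau/(\alpha h^{15}))$.*

The market consists of $\tau$ disjoint identical blocks, and every type carries a label. A seller who produces a single label in a block can collect almost all of its value. A seller who must spread production over many labels earns little more than a uniform price would give. We hide one permitted label in each block and answer queries with production that is spread out.

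### 5.1 Construction

Fix a prime $q$ with $h^2\leqslant q\leqslant2h^2$.

*Levels.* List the pairs $(d,g)$ with $0\leqslant d<h$ and $q<g\leqslant2q$ in lexicographic order, as levels $\ell=1,\ldots,L$, where $L=hq$. Level $\ell=(d,g)$ has size $n_\ell=2^d$ and value $b_\ell=1/(2^dg)$. The values decrease with $\ell$, and
$$b_\ell\sum_{\ell'\leqslant\ell}n_{\ell'}=b_\ell(2^dg-q)\leqslant1.\tag{2}$$
The total $V=\sum_\ell n_\ell b_\ell=h\sum_{g=q+1}^{2q}1/g$ satisfies
$$h\ln2-1\leqslant h\ln2-h/(2q)\leqslant V\leqslant h\ln2.\tag{3}$$

Form a rooted tree with $2^{\min\{d,\kappa\}}$ nodes on level $\ell=(d,g)$, in which all nodes on a level have equally many children. Put $\mu_\ell=2^{d-\min\{d,\kappa\}}$, so that level $\ell$ has $n_\ell/\mu_\ell$ nodes.

*Labels.* A *point* is an element of $\mathbb F_q^3$. A *label* is one of the $q^3$ planes $\{x\mid x_3=a_0+a_1x_1+a_2x_2\}$.

Any $q^2$ distinct labels cover all but at most $q^2$ points. Indeed, a random point lies in a given label with probability $1/q$, and in two given labels with probability at most $1/q^2$. The number of chosen labels containing it has mean $q$ and variance at most $q$. By Chebyshev's inequality, this number is zero with probability at most $1/q$.

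*Blocks.* For each node $w$ on level $\ell$ and each point $x$, a block has $\mu_\ell$ consumers located at $(w,x)$. It also has a type $(w,x,a)$ for every label $a$. A consumer at $(w,x)$ has value $b_\ell$ for the following types of her block, and zero for all others:

- her *own* types $(w,x,a)$, for all labels $a$;
- every type $(w',x',a)$ such that $x\in a$ and $w'$ lies in the subtree of $w$, including $w$ itself.

A block has $q^4(2^h-1)$ consumers and at most $L2^\kappa q^6$ types. A type interests only consumers on its path to the root, and there are at most $Lq^32^{h-\kappa}$ of them. Since $q\leqslant2h^2$ and $h\geqslant128$, the bounds on $n,\Delta,k,f$ follow.

*Supply.* A set of copies is *thin* in a block if, for each node $w$ on level $\ell$ and each label $a$, it contains at most $2\mu_\ell$ copies in total of the types $(w,\cdot,a)$. Let $\mathcal I_0$ consist of the sets that meet at most $\lceil\tau/\alpha\rceil$ blocks and are thin in all but at most $\tau/(\alpha q)$ blocks.

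Let $\sigma=(\sigma_1,\ldots,\sigma_\tau)$ assign a label to each block. Let $\mathcal H_\sigma$ consist of the sets that use only label $\sigma_u$ in each block $u$, with at most $\mu_\ell$ copies of each type on level $\ell$. Our systems are
$$\mathcal I_\sigma=\mathcal I_0\cup\mathcal H_\sigma.$$

### 5.2 Analysis

**Lemma 4.** *For every $\sigma$, the system $\mathcal I_\sigma$ has $\mathrm{OPT}\geqslant\tau(q^3-q^2)V$.*

*Proof.* In block $u$, keep only the consumers at points $x\notin\sigma_u$. Sell type $(w,x,\sigma_u)$ to those at $(w,x)$, at their full value. Each of these consumers is interested in exactly one of the types sold, so the solution is envy-free for them. Its copies lie in $\mathcal H_\sigma$ and its revenue is $\tau(q^3-q^2)V$. Now apply Lemma 1. □

**Lemma 5.** *If the copies sold by an envy-free solution are thin in a block, the revenue from that block is at most $q^3+3q^2V$.*

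*Proof.* Choose a uniformly random root-to-leaf path $w_1,\ldots,w_L$, and weight each payment made at node $w_\ell$ by $n_\ell/\mu_\ell$. The expected weighted sum of payments on the path equals the revenue of the block. It therefore suffices to bound this sum for a fixed path.

Let $R_\ell$ be the set of labels of sold types that have price at most $b_\ell$ and lie in the subtree of $w_\ell$. Let $\ell^*$ be the largest level with $|R_{\ell^*}|\geqslant q^2$, or zero if there is none. We set aside two kinds of purchases.

First, set aside purchases of own types on levels $\ell>\ell^*$. Such a type has node $w_\ell$ and a label in $R_\ell$. By thinness, there are at most $2\mu_\ell q^2$ such purchases on level $\ell$. Their weighted sum over all levels is at most $2q^2V$.

Second, if $\ell^*\geqslant1$, set aside all purchases at points not covered by $R_{\ell^*}$. There are at most $q^2$ such points, and they contribute at most $q^2V$.

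Now fix a point $x$ with a remaining purchase. Let $\ell$ be the larger of $\ell^*$ and the deepest level with a remaining purchase at $x$. Then some label in $R_\ell$ contains $x$. If $\ell=\ell^*$, this holds because $x$ is covered. If $\ell>\ell^*$, the remaining purchase on level $\ell$ is not of an own type, so its label contains $x$ and belongs to $R_\ell$.

Hence one type of price at most $b_\ell$ interests all consumers at $(w_{\ell'},x)$ with $\ell'\leqslant\ell$. Each of them values all her types equally, so none pays more than $b_\ell$. By (2), the remaining weighted payments at $x$ total at most 1. There are $q^3$ points, which proves the lemma. □

We next show that a query rarely needs the hidden set. Put $\eta=\exp(-\tau/(\alpha q^7))$.

**Lemma 6.** *Fix nonnegative weights $\omega$ and a matroid $\mathcal I'$ on $M$. Let $\gamma$ be the maximum weight in $\mathcal I_0\cap\mathcal I'$, and let $B_\sigma$ be a heaviest set in $\mathcal H_\sigma\cap\mathcal I'$. For uniformly random $\sigma$, the event $\mathcal E=\{\omega(B_\sigma)>\alpha\gamma\}$ has probability at most $\eta$.*

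*Proof.* Suppose that $\Pr[\mathcal E]>\eta$. Conditioned on $\mathcal E$, the entropy of $\sigma$ in nats exceeds $\tau\ln q^3-\tau/(\alpha q^7)$. By subadditivity of entropy,
$$\sum_u\big(\ln q^3-\mathrm{Ent}(\sigma_u\mid\mathcal E)\big)<\frac\tau{\alpha q^7}.$$
Every summand is nonnegative. Call block $u$ *biased* if $\Pr[\sigma_u=a\mid\mathcal E]>2q^{-3}$ for some label $a$. The conditional distribution of $\sigma_u$ then has total variation distance more than $q^{-3}$ from uniform. By Pinsker's inequality, its summand exceeds $2q^{-6}$. So at most $\tau/(\alpha q)$ blocks are biased.

The sets that are thin in every unbiased block form a partition matroid $\mathcal P$. Let $y\in[0,1]^M$ be the expected indicator vector of $B_\sigma$, conditioned on $\mathcal E$. It lies in the independent set polytope of $\mathcal I'$.

It also lies in that of $\mathcal P$. Indeed, consider the copies of the types $(w,\cdot,a)$ in an unbiased block $u$, with $w$ on level $\ell$. The set $B_\sigma$ contains at most $q^3\mu_\ell$ of them if $\sigma_u=a$, and none otherwise. So their coordinates in $y$ sum to at most $2\mu_\ell$.

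By Edmonds' theorem [19], the intersection of two matroid polytopes is the convex hull of the common independent sets. Hence some $X\in\mathcal I'\cap\mathcal P$ has $\omega(X)\geqslant\omega\cdot y>\alpha\gamma$. Restricting $X$ to its $\lceil\tau/\alpha\rceil$ heaviest blocks gives a set in $\mathcal I_0\cap\mathcal I'$ of weight more than $\gamma$, a contradiction. □

*Proof of Theorem 4.* The *default answer* to a weighted query is a fixed heaviest set in $\mathcal I_0\cap\mathcal I'$. The oracle for $\mathcal I_\sigma$ returns it unless $\mathcal E$ occurs, in which case it returns $B_\sigma$. This is an $\alpha$-approximation oracle for every $\sigma$.

The default answer to a membership query is membership in $\mathcal I_0$. A set outside $\mathcal I_0$ meets more than $\tau/(\alpha q)$ blocks. For random $\sigma$, it therefore lies in $\mathcal H_\sigma$ with probability at most $q^{-3\tau/(\alpha q)}\leqslant\eta$.

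Fix the algorithm's random bits and run it with the default answers. Its queries and output do not depend on $\sigma$. Except with probability $(Q+1)\eta$ over $\sigma$, all true answers equal the default ones and the output does not lie in $\mathcal H_\sigma\setminus\mathcal I_0$. In that case a feasible output lies in $\mathcal I_0$.

Any block yields at most $q^3V$. By Lemma 5 and $\tau/\alpha\geqslant q$, an envy-free output in $\mathcal I_0$ has revenue at most
$$\Big\lceil\frac\tau\alpha\Big\rceil(q^3+3q^2V)+\frac\tau{\alpha q}q^3V\leqslant\frac{\tau q^3}\alpha\Big(1+\frac1q\Big)\Big(1+\frac{4V}q\Big).$$
By Lemma 4, (3) and $q\geqslant h^2$, OPT exceeds this by a factor of at least
$$\alpha V\Big(1-\frac{2+4V}q\Big)>\alpha(V-2)\geqslant\alpha(h\ln2-3).$$
Averaging over the random bits, some $\sigma$ has success probability at most $(Q+1)\eta$. Since $q^7\leqslant h^{15}$, the theorem follows. □

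**Corollary 2.** *There is an absolute constant $C$ such that, for each fixed $\alpha\geqslant1$, no algorithm making $\mathrm{poly}(n,m)$ queries guarantees any of the following ratios for unit-demand consumers, even in expectation:*

1) *$\alpha(\ln n-C\ln\ln n)$ for all large $n$;*

2) *$\alpha(\ln\Delta-C\ln\ln\Delta)$ for congestion at most $\Delta$, where $\Delta$ is fixed and sufficiently large;*

3) *$\alpha(\ln(kf)-C\ln\ln(kf))$ for set size at most $k$ and frequency at most $f$, where $k,f$ are fixed, $kf$ is sufficiently large, and $\min\{k,f\}\geqslant\log_2^{16}(kf)$.*

*Proof.* For 1), take $\kappa=0$ and $\tau=\lceil\alpha h^{17}\rceil$, and let $h$ grow. Then $h\ln2=\ln n-O(\ln\ln n)$ and $Q=2^{O(h)}$, so the success probability is at most $2^{O(h)}e^{-h^2}$.

For 2), take $\kappa=0$ and the largest $h$ with $h^92^h\leqslant\Delta$.

For 3), put $\beta=\log_2^{16}(kf)$, $\kappa=\lfloor\log_2(k/\beta)\rfloor$ and $h=\kappa+\lfloor\log_2(f/\beta)\rfloor$. Then $h^{16}\leqslant\beta$, so the bounds on set size and frequency hold, and $h\ln2=\ln(kf)-O(\ln\ln(kf))$.

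In 2) and 3), let $\tau$ grow, so that the success probability decays exponentially in $\tau$. In all three cases, the expected revenue is smaller than OPT by a factor of at least $\alpha(h\ln2-3)-o(1)$. □

## 6 Conclusions

For unit-demand consumers and a weighted $\alpha$-approximation oracle, the best ratio attainable with polynomially many queries is $\alpha(\ln\Delta\pm O(\ln\ln\Delta))$. One query suffices to attain it, and the upper bound extends to gross substitutes with a welfare oracle.

Our lower bound does not determine the ratio when one of $k$ and $f$ is below $\log_2^{16}(kf)$. In particular, we do not prove that the factor $\alpha f$ of Theorem 3 is optimal. We also do not address the question in [1] about single-minded consumers, whose valuations need not be gross substitutes.
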